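# Transportation on spheres via spherical means

Claude

*Autonomous unpublished manuscript*

> Let $n\geq 2$, and let $\mu=e^{-U}dx$ be a probability measure on the unit sphere ${\bf S}^n$, where $U$ is of class $C^2$ and $(n-1)I+\operatorname{Hess}U\geq\kappa_UI$ for some $\kappa_U>0$. This note gives a short proof of the known inequality $\operatorname{Ent}(\nu\mid\mu)\geq(\kappa_U/2)W_2(\nu,\mu)^2$ for all probability measures $\nu$. A rotation compares the spherical means of two Kantorovich potentials, and this comparison forces an extremal pair of potentials to be trivial. Beyond calculus and basic integration theory, the proof needs only Kantorovich duality and the theorems of Rademacher and Arzelà–Ascoli. It uses no transport map, Jacobian, evolution equation or logarithmic Sobolev inequality.

*Key words:* Talagrand inequality; Kantorovich duality; spherical mean; coupling

2020 *Mathematics subject classification* 60E15, 49Q22

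## 1. Kantorovich potentials on the sphere

A transportation inequality says that a measure of small relative entropy can be carried cheaply onto the reference measure. We work on the unit sphere ${\bf S}^n\subset{\bf R}^{n+1}$, $n\geq2$, with geodesic distance $d$ and rotation invariant probability measure $dx$.

**Definition.** A *coupling* of Borel probability measures $\mu$ and $\nu$ on ${\bf S}^n$ is a probability measure $\omega$ on pairs $(x,y)$ under which $x$ has law $\mu$ and $y$ has law $\nu$. We write

$$W_2(\nu,\mu)^2=\inf_\omega\int d(x,y)^2\,d\omega,\qquad \operatorname{Ent}(\nu\mid\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu. \tag{1.1}$$

The entropy is $+\infty$ if $\nu$ is not absolutely continuous with respect to $\mu$, and Jensen's inequality shows that it is never negative.

From now on, $\mu=e^{-U}dx$ is a probability measure such that $U\in C^2({\bf S}^n;{\bf R})$ and, for some $\kappa_U>0$,

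$$(n-1)I+\operatorname{Hess}U(x)\geq\kappa_UI\qquad(x\in{\bf S}^n). \tag{1.2}$$

Our aim is the inequality $\operatorname{Ent}(\nu\mid\mu)\geq(\kappa_U/2)W_2(\nu,\mu)^2$, which is Theorem 2.3 of Blower [2] and Theorem 2.1 below. Its Gaussian prototype is due to Talagrand [15].

There are two standard routes to this result. The first, taken in [6] and [2], starts from McCann's optimal map [10]. It requires the almost everywhere second differentiability of the potential, a change of variables formula for a nonsmooth map, and an estimate of the Jacobian. The second obtains a logarithmic Sobolev inequality from Bochner's formula and the diffusion semigroup [1], and then applies the theorem of Otto and Villani [12]. That theorem has further proofs by the Hamilton–Jacobi equation [3], by concentration on product spaces [8], and by a variational argument of Fontbona, Gozlan and Jabir [7].

The last of these is closest to the present note. It reduces the problem to measures $\nu$ such that $\log(d\nu/d\mu)$ is a multiple of a Kantorovich potential for $\nu$ and $\mu$, and excludes nontrivial measures of this kind by assuming a logarithmic Sobolev inequality. In this section we exclude them directly from (1.2), by elementary geometry. In section two we prove the reduction.

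**Definition.** A pair $(f,g)$ of real functions on ${\bf S}^n$ is *admissible* if both have Lipschitz constant at most $\pi$ and

$$g(y)-f(x)\leq\tfrac12d(x,y)^2\qquad(x,y\in{\bf S}^n). \tag{1.3}$$

We quote one result about transportation, namely Kantorovich's theorem for a continuous cost on a compact metric space ([16], Theorems 4.1 and 5.10). It states that the infimum in (1.1) is attained and that

$$\tfrac12W_2(\nu,\mu)^2=\sup_{(f,g)}\Bigl(\int g\,d\nu-\int f\,d\mu\Bigr), \tag{1.4}$$

where $(f,g)$ runs over the continuous pairs that satisfy (1.3). Admissible pairs give the same supremum. Indeed, we can replace $g$ by $\inf_x\{f(x)+d(x,\cdot)^2/2\}$, and then $f$ by $\sup_y\{g(y)-d(\cdot,y)^2/2\}$. This raises $g$, lowers $f$, preserves (1.3), and makes both functions $\pi$-Lipschitz since $d\leq\pi$.

To avoid second derivatives of $f$ and $g$, we replace the Laplacian by a difference quotient. Let $\sigma_x$ be the uniform probability measure on the unit vectors $\xi\perp x$, so that

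$$\int\langle a,\xi\rangle\langle b,\xi\rangle\,\sigma_x(d\xi)=\frac{\langle a,b\rangle}{n}\qquad(a,b\perp x). \tag{1.5}$$

For continuous $h$ and $0<s<\pi/2$, put

$$\Delta_sh(x)=\frac{2n}{\sin^2s}\int\bigl(h(x\cos s+\xi\sin s)-h(x)\bigr)\,\sigma_x(d\xi). \tag{1.6}$$

**Lemma 1.1.** *If $h$ and $\rho$ are Lipschitz functions on ${\bf S}^n$, then*

$$\lim_{s\to0+}\int\rho\,\Delta_sh\,dx=-\int\langle\nabla h,\nabla\rho\rangle\,dx. \tag{1.7}$$

*Proof.* Write $z=x\cos s+\xi\sin s$. Under $\sigma_x(d\xi)\,dx$, the law of $(x,z)$ is the unique $O(n+1)$-invariant probability measure on pairs of points at distance $s$, so it is unchanged when $x$ and $z$ are exchanged. Hence

$$\int\rho\,\Delta_sh\,dx=-n\iint\frac{h(z)-h(x)}{\sin s}\cdot\frac{\rho(z)-\rho(x)}{\sin s}\,\sigma_x(d\xi)\,dx.$$

The integrand is bounded uniformly in $s$. By Rademacher's theorem, $h$ and $\rho$ are differentiable at almost every $x$, and at such points the integrand tends to $\langle\nabla h(x),\xi\rangle\langle\nabla\rho(x),\xi\rangle$. Dominated convergence and (1.5) give (1.7). $\square$

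The curvature of the sphere enters through the next lemma. The underlying idea, that positive Ricci curvature brings two small spheres closer on average than their centres, comes from von Renesse and Sturm [13] and Ollivier [11]. Coupling by a rotation is used for random walks on spheres in [14], and Huang [9] compares the Laplacians of two potentials at a point of contact within a parabolic maximum principle.

**Lemma 1.2.** *Let $(f,g)$ be admissible, and suppose that $g(y)-f(x)=r^2/2$, where $r=d(x,y)\in[0,\pi]$. Let $\gamma:[0,1]\to{\bf S}^n$ be a geodesic of constant speed $r$ from $x$ to $y$.*

(i) *For $0<s<\pi/2$, we have $\Delta_sf(x)-\Delta_sg(y)\geq(n-1)r^2$.*

(ii) *If $f$ is differentiable at $x$ and $g$ is differentiable at $y$, then $\nabla f(x)=\gamma'(0)$ and $\nabla g(y)=\gamma'(1)$.*

*Proof.* (i) Write $\gamma(t)=x\cos rt+e\sin rt$, where $e\perp x$ is a unit vector. Let $R_t$ rotate the plane of $x$ and $e$ through the angle $rt$ and fix its orthogonal complement, so that $R_tx=\gamma(t)$.

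For $z=x\cos s+\xi\sin s$, the path $t\mapsto R_tz$ lies on the sphere, and its speed is $r$ times the length of the projection of $z$ onto that plane. Thus

$$g(R_1z)-f(z)\leq\tfrac12d(z,R_1z)^2\leq\frac{r^2}{2}\bigl(\cos^2s+\langle\xi,e\rangle^2\sin^2s\bigr).$$

Subtracting this from $g(y)-f(x)=r^2/2$, we obtain

$$\bigl(f(z)-f(x)\bigr)-\bigl(g(R_1z)-g(y)\bigr)\geq\frac{r^2}{2}\bigl(1-\langle\xi,e\rangle^2\bigr)\sin^2s. \tag{1.8}$$

Now $R_1z=y\cos s+(R_1\xi)\sin s$, and $R_1$ carries $\sigma_x$ to $\sigma_y$. We average (1.8) over $\xi$ and multiply by $2n/\sin^2s$. Since $\langle\xi,e\rangle^2$ has mean $1/n$, this gives (i).

(ii) Let $m=\gamma(1/2)$ and $q=d(\cdot,m)^2$. By (1.3) and the triangle inequality,

$$g(w)-f(z)\leq\tfrac12\bigl(d(z,m)+d(m,w)\bigr)^2\leq q(z)+q(w)\qquad(z,w\in{\bf S}^n),$$

with equality at $(z,w)=(x,y)$. So $f+q$ has a minimum at $x$, and $g-q$ has a maximum at $y$. The function $q$ is smooth away from $-m$, and its gradient points away from $m$ and has length $2d(\cdot,m)$. As $x$ and $y$ lie at distance $r/2\leq\pi/2$ from $m$, we get $\nabla f(x)=-\nabla q(x)=\gamma'(0)$ and $\nabla g(y)=\nabla q(y)=\gamma'(1)$. $\square$

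We now integrate over an optimal coupling. The calculation is a spherical counterpart of the $WJ$ inequality, which Bolley, Gentil and Guillin [5] introduced for Fokker–Planck equations on ${\bf R}^n$ and showed to imply Talagrand's inequality there. We need it only for one special measure.

**Proposition 1.3.** *Assume (1.2), and let $0<\lambda<\kappa_U$. Suppose that $(f,g)$ is admissible, that $\nu=e^{\lambda g}\mu$ is a probability measure, and that $(f,g)$ attains the supremum in (1.4) for this $\nu$. Then $\nu=\mu$.*

*Proof.* Write $W=W_2(\nu,\mu)$, and let $\omega$ be an optimal coupling. The two sides of (1.3) have the same integral with respect to $\omega$, so they agree $\omega$-almost everywhere. Both marginals of $\omega$ are absolutely continuous, so by Rademacher's theorem both parts of Lemma 1.2 apply at $\omega$-almost every $(x,y)$.

Integrating part (i), we have

$$(n-1)W^2\leq\int e^{-U}\Delta_sf\,dx-\int e^{\lambda g-U}\Delta_sg\,dy.$$

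The two densities are Lipschitz, so we can let $s\to0+$ by Lemma 1.1 and obtain

$$(n-1)W^2\leq\int\Bigl(\lambda\Vert\nabla g(y)\Vert^2+\langle\nabla U(x),\nabla f(x)\rangle-\langle\nabla U(y),\nabla g(y)\rangle\Bigr)\,d\omega. \tag{1.9}$$

By part (ii) and then (1.2), the integrand is almost everywhere equal to

$$\lambda r^2+(U\circ\gamma)'(0)-(U\circ\gamma)'(1)=\lambda r^2-\int_0^1\bigl\langle\operatorname{Hess}U(\gamma)\,\gamma',\gamma'\bigr\rangle\,dt\leq(\lambda+n-1-\kappa_U)\,r^2,$$

where $r=d(x,y)$. Therefore $(\kappa_U-\lambda)W^2\leq0$. Hence $W=0$ and $\nu=\mu$. $\square$

## 2. Transportation via an extremal pair

It remains to produce a pair to which Proposition 1.3 applies. We follow the variational idea of [7], but use it in the dual formulation of Bobkov and Götze [4]. The minimization is then over Lipschitz functions rather than measures, and no first variation has to be computed.

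**Theorem 2.1.** *Let $n\geq2$, and let $\mu=e^{-U}dx$ be a probability measure on ${\bf S}^n$, where $U\in C^2({\bf S}^n;{\bf R})$ satisfies (1.2) with $\kappa_U>0$. Then every Borel probability measure $\nu$ on ${\bf S}^n$ satisfies*

$$\operatorname{Ent}(\nu\mid\mu)\geq\frac{\kappa_U}{2}W_2(\nu,\mu)^2. \tag{2.1}$$

*Proof.* Fix $0<\lambda<\kappa_U$, and call an admissible pair *normalized* if $\int e^{\lambda g}d\mu=1$. Since we can add a common constant to $f$ and $g$, the supremum in (1.4) may be taken over normalized pairs.

There is a normalized pair $(f_0,g_0)$ that minimizes $\int f\,d\mu$. To see this, note that $(0,0)$ is normalized, so only pairs with $\int f\,d\mu\leq0$ matter. For such a pair, $g$ vanishes somewhere, $f$ is nonpositive somewhere, and $g\leq f$ by (1.3). The Lipschitz bounds then give $-\pi^2\leq g\leq f\leq\pi^2$. These pairs thus form a bounded, equicontinuous and uniformly closed set, which is compact by the Arzelà–Ascoli theorem.

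For every normalized $(f,g)$ and every $\nu$ of finite relative entropy, we have

$$\operatorname{Ent}(\nu\mid\mu)-\lambda\int g\,d\nu=\operatorname{Ent}(\nu\mid e^{\lambda g}\mu)\geq0\qquad\text{and}\qquad\int f\,d\mu\geq\int f_0\,d\mu.$$

Hence (1.4) gives

$$\tfrac12W_2(\nu,\mu)^2\leq\frac1\lambda\operatorname{Ent}(\nu\mid\mu)-\int f_0\,d\mu, \tag{2.2}$$

which also holds trivially when the entropy is infinite.

For the measure $\nu_0=e^{\lambda g_0}\mu$, the right-hand side of (2.2) equals $\int g_0\,d\nu_0-\int f_0\,d\mu$, which is at most the left-hand side by (1.4). So equality holds in (2.2) for $\nu_0$, and $(f_0,g_0)$ attains the supremum in (1.4) for $\nu_0$. Proposition 1.3 gives $\nu_0=\mu$, and the equality in (2.2) now reads $\int f_0\,d\mu=0$.

Thus (2.2) says that $\operatorname{Ent}(\nu\mid\mu)\geq(\lambda/2)W_2(\nu,\mu)^2$ for all $\nu$. Letting $\lambda$ increase to $\kappa_U$, we obtain (2.1). $\square$
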